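# Speed limits in a model of the neural circuit for swimming in lamprey

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the lamprey central pattern generator model of Zhaoping, Lewis and Scarpetta can oscillate when its connection strengths are chosen freely. Stability against left-right synchronous perturbations imposes a ceiling. In units of the common leak rate, the angular frequency at the onset of oscillation is at most $2\sqrt2$ on a translation invariant ring of any length, and this constant is sharp. Without translation invariance, the supremum for $N$ segments is $2\sqrt2\,N+O(1)$. We also treat arbitrary amplitudes, assuming odd activation functions, intra-segmental inhibition between commissural cells, and net inhibitory ipsilateral feedback onto them. Every stable antiphase cycle then has frequency below $\pi/\ln(1+\sqrt2)$, whatever the length and boundary conditions. For travelling waves on a ring, the sharp limit under these assumptions is $\pi/\operatorname{arccosh}[(1+\sqrt5)/2]\approx2.96$.

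---

A lamprey changes its speed by changing the frequency of the central pattern generator (CPG) in its spinal cord. Each of about 100 segments contains excitatory (E) and inhibitory (L) cells projecting to their own side, and inhibitory commissural (C) cells projecting across the midline [1]. Zhaoping, Lewis and Scarpetta [2] analysed a firing-rate model of this circuit by separating it into a left-right synchronous mode and an antiphase mode. Swimming begins when the antiphase mode undergoes a Hopf bifurcation while the synchronous mode stays damped.

The frequency range of such circuits has been explored by simulation [3,4] and by bifurcation analysis of one segment [5]. Approximate period formulas are available for the related two-neuron Matsuoka oscillator [6]. General bounds are also known, but they do not give a ceiling here. Yorke's bound [7] involves the Lipschitz constant, which grows with the connection strengths. Bounds on the ratio of frequency to damping for Markov generators [8,9] require interactions of one sign.

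To our knowledge it has not been asked whether the circuit has a top speed that no choice of connection strengths can exceed. The antiphase mode alone has none, since it behaves as an excitatory-inhibitory pair whose frequency grows with the loop gain. However, the same loop is positive feedback in the synchronous mode. We find the resulting limit at onset on a uniform ring (I), for a class of cycles of arbitrary amplitude (II), and at onset for arbitrary connections (III).

The model [2] describes the membrane potentials on the left side of $N$ segments by

$$
\begin{aligned}
\dot{\mathbf E}_l&=-\mathbf E_l-\mathsf K^0g_C(\mathbf C_r)+\mathsf J^0g_E(\mathbf E_l)+\mathbf I_E,\\
\dot{\mathbf L}_l&=-\mathbf L_l-\mathsf A^0g_C(\mathbf C_r)+\mathsf W^0g_E(\mathbf E_l)+\mathbf I_L,\\
\dot{\mathbf C}_l&=-\mathbf C_l-\mathsf B^0g_C(\mathbf C_r)+\mathsf Q^0g_E(\mathbf E_l)-\mathsf H^0g_L(\mathbf L_l)+\mathbf I_C,
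\end{aligned}\tag{1}
$$

and those on the right by exchanging $l$ and $r$. The matrices have non-negative entries, the $g$'s are non-decreasing $C^1$ functions, and the inputs are constant. Following [2] we take $\mathsf W^0=\mathsf J^0$ and $\mathsf A^0=\mathsf K^0$, so that $\mathbf E-\mathbf L$ relaxes to a constant and can be eliminated. Near a symmetric fixed point, the synchronous ($+$) and antiphase ($-$) modes have growth rates $s-1$, where $s$ is an eigenvalue of

$$
\mathsf M_\pm=\begin{pmatrix}\mathsf J&\mp\mathsf K\\-\mathsf G&\mp\mathsf B\end{pmatrix}.\tag{2}
$$

Here $\mathsf J=\mathsf J^0g_E'$, $\mathsf K=\mathsf K^0g_C'$ and $\mathsf B=\mathsf B^0g_C'$ are non-negative, while $\mathsf G=\mathsf H^0g_L'-\mathsf Q^0g_E'$ can be any real matrix.

The circuit is *at onset with frequency* $\omega>0$ if $\mathsf M_-$ has the eigenvalue $1+i\omega$ and no eigenvalue of $\mathsf M_\pm$ has real part above 1. In the examples that prove sharpness, the pair $1\pm i\omega$ will be simple and all other real parts will be below 1. Raising a common gain then carries this pair alone across the threshold.

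We begin with a *uniform ring*, on which all matrices are circulant. Write $\mathsf J_{ij}=\mathsf J(i-j)$ and $J_m=\sum_n\mathsf J(n)e^{-2\pi imn/N}$, and similarly for the other matrices. The eigenvalues in Fourier mode $m$ are the roots of

$$
p_\pm(s)=s^2-(J_m\mp B_m)s\mp(J_mB_m+K_mG_m).\tag{3}
$$

For $m=0$ these polynomials are real, so at onset $p_\pm(1)\ge0$, and their sum is $p_+(1)+p_-(1)=2(1-J_0)$. If $m=0$ is the critical mode, then $p_-(1)=\omega^2$ and hence $\omega\le\sqrt2$. A single segment approaches this value with $J=0$, $B=2$ and $KG\uparrow3$. This much is implicit in the Hopf and pitchfork conditions of [2]. Travelling waves can be twice as fast, but no faster.

**(I)** *On a uniform ring every onset has $\omega\le2\sqrt2$. Suppose further that the critical mode is $m=\pm1$ and that $\mathsf J$ and $\mathsf B$ reach at most $\ell\ge1$ segments, where $\phi=2\pi\ell/N\le\arccos\frac13$. Then*

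$$
\omega\le\Omega(\phi)=\frac{(1+\cos\phi)(\sqrt2+\sin\phi)}{1+\cos^2\phi}.\tag{4}
$$

*With no restriction on the range of $\mathsf G$, this bound is sharp for every such $\ell$ and $N$, even if isolated segments must be damped. As $\Omega(\arccos\frac13)=2\sqrt2$, the first bound is sharp as $N\to\infty$.*

To prove (I), note that the antiphase trace for $m=0$ is at most 2. Since the connections are non-negative,

$$
|J_m|+|B_m|\le J_0+B_0\le2.\tag{5}
$$

In the critical mode, let $s_1=1+i\omega$ and $s_2$ be the roots of $p_-$, and $s_3,s_4$ those of $p_+$. Then $s_1s_2+s_3s_4=0$. For real $\alpha$, put $X(z)=\operatorname{Im}(e^{i\alpha}z)$. The identity

$$
\cos\alpha\,\operatorname{Re}(e^{i\alpha}zz')=\operatorname{Re}z\operatorname{Re}z'-X(z)X(z')
$$

gives

$$
X(s_1)X(s_2)+X(s_3)X(s_4)=\operatorname{Re}s_1\operatorname{Re}s_2+\operatorname{Re}s_3\operatorname{Re}s_4\ge2\operatorname{Re}J_m-2,
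$$

where we used $aa'\ge a+a'-1$ for $a,a'\le1$. Abbreviate $X=X(s_1)$, $j=X(J_m)$ and $b=X(B_m)$. Since $X(s_2)=j+b-X$ and $X(s_3)X(s_4)\le(j-b)^2/4$,

$$
X^2\le2(1-\operatorname{Re}J_m)+X(j+b)+(j-b)^2/4.\tag{6}
$$

Choose $\alpha$ so that $X=|s_1|$. Then $Xj-2\operatorname{Re}J_m=-\operatorname{Re}(s_1J_m)\le|s_1||J_m|$, and (5) and (6) give $|s_1|^2\le3+2|s_1|$. Thus $|s_1|\le3$, that is, $\omega\le2\sqrt2$.

To find the fastest circuits, set $c=\cos\phi$ and $S=\sin\phi$, and consider a mode with $J_m=0$ and $B_m=2e^{i\phi}$. Its antiphase roots are $e^{i\phi}\pm\Delta$ and its synchronous roots are $-e^{i\phi}\pm\Gamma$. Here $\Delta^2+\Gamma^2=2e^{2i\phi}$, and $K_mG_m$ sets $\Delta$ freely. Take $\Delta=1-c+iy$, so that $\omega=S+y$, and define $z$ by

$$
(1-c)y+(1+c)z=2cS.
$$

Then $\operatorname{Im}\Gamma^2=2(1+c)z$, and the damping condition $|\operatorname{Re}\Gamma|<1+c$ becomes $y^2+z^2<4-2c^2$. As $y$ increases, the line leaves this disc at

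$$
y_*=\frac{cS(1-c)+\sqrt2(1+c)}{1+c^2},\qquad z_*=\frac{cS(1+c)-\sqrt2(1-c)}{1+c^2},
$$

and $S+y_*=\Omega(\phi)$.

Now let $\mathsf J=0$, let $\mathsf K$ be the shift by one segment, and let $\mathsf B$ be $2-\epsilon$ times the descending shift by $\ell$. Fix $y$ slightly below $y_*$, and choose $G_{-1}=\overline{G_1}$ so that $1+i(S+y)$ is an antiphase root for $m=-1$. For small $\epsilon>0$, the other three roots of this mode have real part below 1.

For $m\ne\pm1$, take $K_mG_m=B_m^2/4$ if $\operatorname{Re}B_m\ge0$. The roots are then $B_m/2$ and $(-1\pm\sqrt2)B_m/2$, all with real part below 1. If $\operatorname{Re}B_m<0$, take $-B_m^2/4$, which exchanges the roles of the two modes. The resulting $\mathsf G$ is real. An isolated segment has $J=K=B=0$ and is damped. Hence $\Omega(\phi)$ is approached.

It remains to show that $\Omega(\phi)$ is never exceeded. Put $\Gamma=1+c+iz_*$, $\alpha=-\arg\Gamma$ and $h=\sin(\alpha+\phi)$. The limiting mode $y=y_*$ gives equality in (6), because each of $p_\pm$ has a root with real part 1 and $X(s_3)=X(s_4)$. So

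$$
X_*=\Omega\cos\alpha+\sin\alpha=[(1+c)\Omega-z_*]/|\Gamma|>0
$$

is the positive root of $X^2=2+2hX+h^2$. For $c\ge\frac13$, the number

$$
e^{i\phi}\overline\Gamma=\frac{2c(1+c)-\sqrt2S(1-c)}{1+c^2}+i\,[S(1+c)-cz_*]
$$

has non-negative real and imaginary parts. Therefore $0\le\alpha+\phi\le\pi/2$ and $X_*\ge\sqrt2$.

In any admissible circuit, $J_m$ and $B_m$ have arguments in $[-\phi,\phi]$. Hence $\operatorname{Re}J_m\ge0$, $j\le h|J_m|$ and $b\le h|B_m|$. For $X\ge1$ and $|j-b|\le2$, the right side of (6) is non-decreasing in $j$ and $b$, so (5) gives $X^2\le2+2hX+h^2$. Thus $X\le X_*$ in all cases. Since $\cos\alpha>0$, this proves (4).

For $N=100$, Eq. (4) gives $1.77$, $2.19$ and $2.82$ for $\ell=5$, $10$ and $19$. The gain over a single segment depends on the direction of travel. Suppose $\operatorname{Re}J_1\ge0$ and the connections are descending, in the sense that $\operatorname{Im}J_1,\operatorname{Im}B_1\le0$. A backward wave has its root $1+i\omega$ in mode $m=1$. Eq. (6) with $\alpha=0$ then gives $\omega^2\le2-\omega q+q^2/4$, where $q=|j|+|b|\le2$. So with descending connections, backward swimming starts at $\omega\le\sqrt2$.

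We next allow arbitrary amplitudes, making no assumption about the stability of the fixed point. We assume that:

- (a) the activation functions are odd about the fixed point, as in the nonlinear analysis of [2];
- (b) $\mathsf B^0$ is diagonal, with positive diagonal entries;
- (c) $\mathsf G(t)=\mathsf H^0g_L'-\mathsf Q^0g_E'$ has non-negative entries along the cycle.

Condition (c) is an entrywise form of the prediction in [2] that L cells inhibit C cells more than E cells excite them. An *antiphase cycle* of frequency $\omega=\pi/T$ is a non-constant solution whose deviations from the fixed point are opposite on the two sides and reverse sign after time $T$. We call it *stable* if no Floquet multiplier lies outside the unit circle.

**(II)** *Under (a)–(c), with any $N$ and otherwise arbitrary connections, every stable antiphase cycle has*

$$
\omega<\pi/\ln(1+\sqrt2)\approx3.56.\tag{7}
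$$

*If the cycle is a travelling wave on a uniform ring, so that all segments have the same waveform up to a time shift, then*

$$
\omega\le\pi\Big/\operatorname{arccosh}\frac{1+\sqrt5}{2}\approx2.96.\tag{8}
$$

*As $N\to\infty$, the bound (8) is approached by exponentially attracting waves with $m=\pm1$ and smooth saturating activation functions.*

Our argument adapts the one that excludes attracting cycles in cooperative systems [10], although (1) is not cooperative. By (a), the effective connections along the cycle are $T$-periodic and equal on the two sides. Perturbations $(u,v)=(\mathbf C_-,\mathbf E_-)$ and $(\xi,\eta)=(\mathbf C_+,-\mathbf E_+)$ therefore decouple:

$$
\dot u=-u+\mathsf Bu-\mathsf Gv,\qquad \dot v=-v+\mathsf{FB}u+\mathsf Jv,\tag{9}
$$

$$
\dot\xi=-\xi-\mathsf B\xi+\mathsf G\eta,\qquad \dot\eta=-\eta+\mathsf{FB}\xi+\mathsf J\eta.\tag{10}
$$

Here $\mathsf F=\mathsf K^0(\mathsf B^0)^{-1}$ is constant and non-negative. By (b) and (c), all off-diagonal coefficients in (10) are non-negative.

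The time derivative of the cycle is a $T$-antiperiodic solution of (9). Its component $v$ is not identically zero, since otherwise no $u_i$ could change sign. Put

$$
x=e^{-T},\qquad\rho_i=\exp\Big(-\int_0^T\mathsf B_{ii}\Big),\qquad a_i(t,t')=\exp\Big(-\int_{t'}^t\mathsf B_{ii}\Big).
$$

Solving (9) in antiperiodic functions gives

$$
v(t)=\int_{t-T}^te^{-(t-t')}\Big[-\mathsf F\,\mathsf k^-\mathsf G(t')+\frac{\mathsf J(t')}{1+x}\Big]v(t')\,dt'.\tag{11}
$$

Solving (10) in periodic functions gives the same expression with the bracket replaced by $\mathsf F\mathsf k^+\mathsf G+\mathsf J/(1-x)$. The matrices $\mathsf k^\pm$ are diagonal, with entries

$$
k^-=\frac{\rho}{a(\rho+x)}-\frac1{1+x},\qquad k^+=\frac1{1-x}-\frac a{1-\rho x}.
$$

To obtain these, let $\dot u=(\mathsf B-1)u+f$ and $\dot r=-r+f$. Then $(d/dt+1)(u-r)=\mathsf Bu$, and both $u$ and $r$ follow from variation of constants. In the synchronous case use $r-\xi$ instead.

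On the interval $\rho\le a\le1$ we have

$$
|k^-|\le\theta(\rho)\,k^+,\qquad\theta(\rho)=\frac{(1-x)(1-\rho x)}{(1+x)(\rho+x)}.\tag{12}
$$

Indeed, $k^-=\theta k^+\ge0$ at $a=\rho$, and $k^-=-\theta k^+\le0$ at $a=1$. As $k^-$ is convex and $k^+$ is linear, $k^-\le\theta k^+$ throughout. As both decrease, $k^-+\theta k^+\ge0$ throughout.

Suppose that $\theta(\rho_i)<1$ for every $i$. Then the synchronous kernel still dominates the modulus of the kernel in (11) when its leak rate is raised from 1 to $1+\lambda$, for small $\lambda>0$. This holds because $k^+$ has a positive minimum if $\rho_i<1$, while both kernels vanish at any leak rate if $\rho_i=1$.

Apply this modified kernel to the componentwise modulus $|v|$. We obtain non-negative periodic functions satisfying

$$
\dot\xi=-(1+\lambda+\mathsf B)\xi+\mathsf G|v|,\qquad\dot\eta=-(1+\lambda)\eta+\mathsf{FB}\xi+\mathsf J|v|,\qquad\eta\ge|v|.
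$$

Hence $e^{\lambda t}(\xi,\eta)$ is a non-zero subsolution of (10). By the comparison principle, (10) has an exponentially growing solution, and the cycle is unstable.

Stability thus requires $\theta(\rho_i)\ge1$ for some $i$, which is equivalent to

$$
\sinh T\ge\frac{1+\rho_i}{1-\rho_i}.\tag{13}
$$

This proves (7). For a travelling wave, all $\rho_i$ equal one value $\rho$. By Liouville's formula, the multipliers of (9) over time $T$ have product at least $(x^2/\rho)^N$, so stability also requires $\rho\ge x^2$. Then (13) gives $\sinh T\ge\coth T$, or $\cosh^2T-\cosh T-1\ge0$. This is (8).

To show that (8) is sharp, fix $T$ with $\cosh T>(1+\sqrt5)/2$. Then $\theta(x^2)>1$, so we can choose $1<\gamma<e^{2T}$ with $\theta(1/\gamma)>1$. Take $N$ large and odd, and $\mathsf J^0=\mathsf Q^0=0$. We first use step activation functions, with antiphase deviations obeying

$$
\begin{aligned}
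\dot c_i&=-c_i+B\operatorname{sgn}c_i-\gamma\operatorname{sgn}e_i-\operatorname{sgn}e_{i-1},\\
\dot e_i&=-e_i+K_1\operatorname{sgn}c_i+K_2\operatorname{sgn}c_{i+1}.
\end{aligned}\tag{14}
$$

Put $\delta=T/N=t_1+t_2$, with $t_1,t_2>0$. We seek an antiperiodic wave $(c_i,e_i)(t)=(-1)^i(c,e)(t-i\delta)$, with $c>0$ on $(0,T)$ and $e>0$ on $(t_1,t_1+T)$. The leaky response to a square wave is proportional to $f(t)=(1+x-2e^{-t})/(1-x)$ on $[0,T]$. Therefore $c(0)=e(t_1)=0$ if

$$
K_1=f(T-t_2),\qquad K_2=-f(t_1),\qquad B=\gamma f(T-t_1)+f(t_2).
$$

With $\nu=x/(1-x)$, these are, up to $O(\delta^2)$,

$$
K_1=1-2\nu t_2,\qquad K_2=1-2\nu t_1/x,\qquad B=\gamma-1+2\nu(t_2/x-\gamma t_1).
$$

In particular they are positive, and $B<\gamma+1$. On its intended positive half-cycle, each of $c$ and $e$ consists of three monotone exponential arcs, the first rising from zero and the last falling to zero. The assumed signs are thus correct, and the wave exists.

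We fix $t_1$ by requiring

$$
(\gamma+1)^2-B^2=16\gamma K_1K_2/(K_1+K_2)^2.\tag{15}
$$

The right side is $4\gamma+O(\delta^2)$, so the intermediate value theorem gives a solution in $(0,\delta)$. It has $t_2=\gamma xt_1+O(\delta^2)$ and $B=\gamma-1+O(\delta^2)$.

Perturbations decay as $e^{-t}$ between zero crossings and jump at the crossings. Define

$$
\rho=\frac{\gamma+1-B}{\gamma+1+B},\qquad k=\frac2{\gamma+1-B},\qquad k'=\frac2{K_1+K_2}.
$$

For a steep sigmoid, changing the integration variable from time to potential gives $B\int g_C'\,dt\to\ln(1/\rho)$ and $\int g_L'\,dt\to k'$ across a crossing. Integrating (9), we find that:

- a crossing of $c_i$ adds $kK_1u_i$ to $v_i$ and $kK_2u_i$ to $v_{i-1}$, and then divides $u_i$ by $\rho$;
- a crossing of $e_i$ subtracts $\gamma k'v_i$ from $u_i$ and $k'v_i$ from $u_{i+1}$.

Let $U_n$ and $V_n$ be the values of $e^tu$ and $e^tv$ in segment $n\bmod N$, just before the times $n\delta$ and $n\delta+t_1$ respectively. Then

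$$
\begin{aligned}
U_n&=U_{n-N}/\rho-k'(\gamma V_{n-N}+V_{n-1}),\\
V_n&=V_{n-N}+k(K_1U_n+K_2U_{n+1-N}).
\end{aligned}
$$

These sequences determine the perturbation, and both solution spaces have dimension $2N$. For the synchronous mode, $1/\rho,k,k'$ are replaced by $\rho,\rho k,-k'$. The multipliers over time $T$, with multiplicity, are therefore $xw^N$, where $w$ solves

$$
(1-w^{-N}/\rho)(1-w^{-N})=-Z(w)\quad\text{(antiphase)},\tag{16}
$$

$$
(1-\rho w^{-N})(1-w^{-N})=\rho Z(w)\quad\text{(synchronous)},\tag{17}
$$

with $Z(w)=kk'(\gamma w^{-N}+w^{-1})(K_1+K_2w^{1-N})$. Time translation supplies the root $w=-e^\delta$ of (16). We show that it is simple and that there is no other root with $|w|\ge e^\delta$.

Put $p=kk'K_1$ and $r=kk'\gamma K_2$. Condition (15) says that $pr=1/\rho$, so (16) multiplied by $w^N$ takes the form

$$
(w+p)(w^{N-1}+rw^{-N})=\text{const}.
$$

For large $N$ we have $e^\delta-p=\nu(\gamma-1)t_1+O(\delta^2)>0$. Also $r\to\gamma$, so $r<e^{(2N-1)\delta}$. For $|w|\ge e^\delta$, the left side has modulus at least

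$$
(|w|-p)(|w|^{N-1}-r|w|^{-N}),
$$

with equality exactly when $w$ is negative real. This expression has positive derivative in $|w|$, which proves the claim for (16).

In the same region, the left side of (17) has modulus at least $(1-\rho x)(1-x)$. The right side has modulus at most $\rho Z(e^\delta)$, and this equals $(\rho+x)(1+x)$ by (16) at $w=-e^\delta$. Since $\theta(\rho)\to\theta(1/\gamma)>1$, Eq. (17) has no root there.

Finally, fix $N$ and replace $\operatorname{sgn}y$ by $g(y/\epsilon)$, where $g$ is smooth, odd, non-decreasing and equal to $\operatorname{sgn}$ outside $[-1,1]$. A constant offset, absorbed in the inputs, makes the firing rates non-negative. Near the wave, the transition layers are crossed one at a time, at speeds bounded away from zero. Each crossing takes time $O(\epsilon)$, and the gain integrals above converge uniformly. The antiphase return map therefore converges in $C^1$ as $\epsilon\to0$.

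Its attracting fixed point persists and, being locally unique, keeps the travelling wave symmetry. The period and the synchronous multipliers converge as well. The wave has mode number $\pm(N+1)/2$, which is coprime to $N$. Relabelling the segments turns it into a wave with $m=\pm1$ and keeps the matrices circulant. This completes the proof of (II).

We now return to onset and give up translation invariance. Without conditions such as (b) and (c), the limit grows with the length of the body.

**(III)** *For arbitrary non-negative connections, every onset has $\omega^2\le8N^2-6N$. For $N\ge6$ and $D=2N-5$, the supremum of $\omega^2$ is at least $2D^2-D-D^2/(N-5)$. Hence the supremum of $\omega$ is $2\sqrt2\,N+O(1)$.*

The upper bound arises because no two cells form a reciprocal excitatory-inhibitory pair: E excites C on its own side, but C inhibits E on the other. Consequently $\mathsf G$ cancels from

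$$
\operatorname{tr}\mathsf M_+^2+\operatorname{tr}\mathsf M_-^2=2\operatorname{tr}\mathsf J^2+2\operatorname{tr}\mathsf B^2\ge2(\mu^2+\tau^2)/N,\tag{18}
$$

where $\mu=\operatorname{tr}\mathsf J$ and $\tau=\operatorname{tr}\mathsf B$. The inequality follows by keeping only diagonal entries and applying Cauchy–Schwarz. Trace arguments of this kind are familiar for non-negative matrices [11] and sign patterns [12].

If $n$ real numbers are at most 1 and have sum $\zeta$, their squares sum to at most $n-1+(n-1-\zeta)^2$. Apply this to the real parts of the eigenvalues of $\mathsf M_\pm$, with $n=2N$ and $\zeta=\mu\mp\tau$. The squared imaginary parts sum to at least $2\omega^2$, so (18) gives

$$
\omega^2\le n-1+(n-1-\mu)^2+\tau^2-(\mu^2+\tau^2)/N.\tag{19}
$$

The right side is convex on the triangle $\mu,\tau\ge0$, $\mu+\tau\le n$. Comparing the vertices, its maximum is $2n^2-n-n^2/N=8N^2-6N$.

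For the lower bound, take $\mathsf J=0$ and let $\mathsf K$ be a cyclic shift, so that $\mathsf{GK}$ is an arbitrary real matrix. With $\sigma=1$ for the antiphase mode and $\sigma=-1$ for the synchronous mode,

$$
\det(1-t\mathsf M)=\det(1-\sigma\mathsf Y),\qquad\mathsf Y=t\mathsf B-t^2\mathsf{GK}.
$$

Label the segments $-3,\dots,R$, where $R=N-4$, so that $D=2R+3$. Give $\mathsf Y$ the following links:

- weight $t$ on each link of $-3\to-2\to-1\to0$;
- weight $t^2$ on each link of $0\to1\to\dots\to R$;
- a loop of weight $bt$ at each of $1,\dots,R-1$;
- weight $c_{pq}t^2$ on $q\to-p$, for $0\le p\le3$, $0\le q\le R$ and $p+2q+2\le D$;
- an additional weight $ct$ on $0\to-2$.

Every cycle other than the loops $bt$ passes through segment 0. Expanding the determinant in disjoint cycles therefore gives

$$
\det(1-\sigma\mathsf Y)=(1-c\sigma t^3)(1-\sigma bt)^{R-1}-\sum_{p,q}c_{pq}\,\sigma^{p+q+1}t^{p+2q+2}(1-\sigma bt)^{\max(R-1-q,\,0)}.
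$$

All terms have degree at most $D$ in $t$. Since $\sigma^2=1$, the lowest monomials multiplying $c$ and the $c_{pq}$ are $\sigma t^2$ and both $t^a$ and $\sigma t^a$ for $3\le a\le D$, each occurring once. We can thus solve for these coefficients in order of increasing degree.

It follows that real $c,c_{pq}$ realize any two self-conjugate lists of $D$ eigenvalues, each completed by five zeros, subject to just two conditions. The lists must sum to $\sigma\tau$, where $\tau=(R-1)b$, and their squares together must sum to $2(R-1)b^2$.

Take $3\le\tau<D$ and $r$ just below 1, and choose

$$
\begin{aligned}
\text{antiphase:}\quad&1\pm i\omega,\quad r\ (D-3\text{ times}),\quad\tau-2-(D-3)r;\\
\text{synchronous:}\quad&r\ (D-1\text{ times}),\quad-\tau-(D-1)r.
\end{aligned}
$$

Only $1\pm i\omega$ is critical. The condition on the squares fixes $\omega$, and as $r\to1$,

$$
\omega^2\to D(D-1)+\tau^2[1-1/(R-1)].
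$$

We must still check that $c>0$, so that $\mathsf B$ is non-negative. We have $\operatorname{tr}\mathsf M_-^3-\operatorname{tr}\mathsf M_+^3=2\operatorname{tr}\mathsf B^3=2(R-1)b^3+6c$. In the limit $r\to1$ this gives

$$
c=\tau(D-1)^2-\omega^2+\tfrac13\tau^3[1-(R-1)^{-2}].
$$

This is positive because $\omega^2<D(D-1)+\tau D$, $\tau\ge3$ and $D\ge7$. Letting $\tau\to D$ proves (III).

For $N=100$, the top onset frequency thus lies between 274 and 282, compared with at most $2\sqrt2$ on the ring. Growth with $N$ does not require segments that oscillate alone. For $N\ge11$, the choice $b=1/2$ gives $\omega>2N-6$ with every isolated segment damped.

The existence of an onset ceiling does not depend on the simplification $\mathsf W^0=\mathsf J^0$, $\mathsf A^0=\mathsf K^0$. Without it, $\mathsf M_\pm$ have size $3N$ and (18) is unchanged, so (19) gives $\omega^2\le18N^2-12N$. On a ring, the cubics of each mode satisfy $p_++p_-=2s^2(s-J_m)$, and the mode $m=0$ gives $J_0\le1$ and $J_0+B_0\le3$. The same estimate of real parts, applied to the six roots of one mode, then yields

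$$
\omega^2\le12-8\operatorname{Re}J_m+2(\operatorname{Im}J_m)^2+2(\operatorname{Im}B_m)^2\le30.
$$

We do not claim that these last two bounds are sharp.

In summary, the need to damp the synchronous mode gives the model CPG a top speed. At onset this is $\sqrt2$ for one segment and $2\sqrt2$ for a uniform ring, or about 11 Hz and 23 Hz for a membrane time constant of 20 ms. Specially tuned non-uniform connections can raise it by a factor of about $N$. Under (a)–(c), a limit independent of $N$ holds at every amplitude. We have not determined whether (7) is optimal, nor the onset limit for an open-ended cord with short-range translation invariant connections. All the bounds assume a common time constant and no delays or adaptation. Where their hypotheses hold, a faster rhythm requires faster cells and cannot be obtained by strengthening synapses.
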